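# The Approximability of Information Freshness in Cache Networks of Bounded Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a network with a source, many caches and many users. The source holds $n$ files that change at Poisson times, and the other nodes request them from their neighbors at constant Poisson rates. Caches and users have rate budgets, caches have storage limits, and a user may draw on any number of caches. The goal is to choose the placement and the rates that maximize the total binary freshness of the users. We consider randomized polynomial time algorithms for each fixed depth $h$, and allow an additive loss that does not depend on $n$. When the caches form a tree, we show that the approximation threshold is exactly $\rho_h$, where $\rho_0=1$ and $\rho_h=1-e^{-\rho_{h-1}}$. Every smaller ratio is achievable, and no larger one is unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For arbitrarily connected networks, we achieve the ratio $1/(20(h+1))$. Under the same complexity assumption, the order $1/h$ is optimal, even for identical files and unlimited storage.

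## I. Introduction

Maps, prices and sensor readings reach their users through several layers of caches, and a stored copy loses its value once the original changes. Binary freshness measures this effect by the fraction of time a copy agrees with the source. It was first used for web crawling [2], [3].

Bastopcu and Ulukus [1] brought this metric to multi-hop caching. They showed that freshness along a chain of caches is a product with one factor per hop. They then found locally optimal rates for a chain, and for several users behind one cache. Their paper ends with three open directions: users with access to several caches, joint placement and rate allocation for many users, and arbitrarily connected networks.

In this work, we treat the three directions together and compare against the global optimum. Two difficulties arise. First, a cache can pass on only what it has received, so decisions along a path are complementary. Second, the routes to a user share links, so their waiting times are dependent and the product formula no longer applies.

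Besides [1], the closest references are [4]–[6]. Reference [4] studies one user behind parallel caches. It obtains an additive guarantee, independent of the number of files, from the optimum of an auxiliary single-cache problem. Reference [5] adds a storage limit to a system with one cache and one user. Reference [6] considers many users and one tier of caches, with given user rates and each file assigned to one cache. It proposes a search method without an approximation ratio. For static files and one tier, placement is a submodular problem and the ratio $1-1/e$ is attainable [7]. In contrast, we allow several tiers, many users and several routes per file, and we optimize all rates.

Our results hold for fixed depth $h$ and up to an additive loss that depends on the network but not on the number of files. We first consider a tree of caches with users attached arbitrarily, and approach the ratio $\rho_h$. This is the probability that a critical Poisson branching process survives for $h$ generations. We then obtain the ratio $1/(20(h+1))$ on arbitrary networks. Finally, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we show that $\rho_h$ cannot be improved, and that no ratio above $72/h$ is possible even without storage limits.

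Several of our tools come from earlier work. The shortest path description of Poisson updating is due to Maranzatto and Michelen [8]. Top-down rounding on a tree, with a loss proportional to its height, is due to Garg, Konjevod and Ravi [9]. Linear programs indexed by paths appear in [10], [11], and the recursion in Lemma 6 follows Lyons [12]. Our covering gadget adapts those of Feige [13] and of Feige, Halldórsson, Kortsarz and Srinivasan [14]. Composing such gadgets along a tree goes back to Halperin and Krauthgamer [15]; see [17], [18] for recent work on the related Steiner problems.

We add three ingredients. The first is a relaxation in which the random waiting times cost nothing beyond the placement itself. The second is a rounding rule that thins slow links and duplicates what lies below them, which avoids an extra logarithmic loss in arbitrary networks. The third is an analysis of the composed gadget that gives the exact constant with storage limits, and the order $1/h$ without them.

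## II. System Model, Freshness Metric and Problem Formulation

The network is a directed graph, without parallel links, on a source $s$, $m$ caches and $d$ users. Users have no outgoing links. We assume that every node and link lies on a simple path from $s$ to a user, since the others play no role. The network has *depth* $h\ge1$ if each such path contains at most $h$ caches. We write $H=h+1$.

The network is a *hierarchy* if every cache has exactly one incoming link. The caches then form a tree rooted at $s$, and the *tier* of a cache is its distance from $s$. A user in a hierarchy may have any number of incoming links, from any tiers.

A link is *upstream* of user $k$ if it lies on a simple path from $s$ to $k$. Let $L_k$ be the number of such links, and let $L=\sum_k L_k\ge d$. In a hierarchy, $L_k$ is at most $H$ times the number of links entering $k$.

File $i$ changes at the source according to a Poisson process of rate $\lambda_i>0$. A policy assigns a rate $c_{ai}\ge0$ to each link $a$ and file $i$. The head of $a$ requests the file from the tail according to a Poisson process of this rate. All processes are independent, and transfers are instantaneous. The receiver keeps the newer of the two versions. A cache *stores* file $i$ if $c_{ai}>0$ for some link $a$ entering it.

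Let $F(k,i)$ be the long term fraction of time that user $k$ holds the current version of file $i$. Given weights $w_{ki}\in[0,1]$, budgets $C_v>0$ and storage limits $S_v\in\{1,\dots,n\}$, our problem is

$$
\begin{aligned}
\max_{c\ge0}\quad & F=\sum_{k=1}^d\sum_{i=1}^n w_{ki}F(k,i)\\
\text{s.t.}\quad & \sum_{i}\sum_{a\text{ into }v}c_{ai}\le C_v &&\text{for every cache or user }v,\\
& |\{i: v\text{ stores }i\}|\le S_v &&\text{for every cache }v.
\end{aligned}\tag{1}
$$

We denote the optimal value by $F^*$. The problems in [1] are special cases with $w_{ki}=1$ and $S_v=n$.

All data are rational, the files are listed individually, and algorithms may toss coins of rational bias. An algorithm *achieves ratio* $\alpha$ if it runs in polynomial time, always returns a feasible policy, and satisfies $\mathbb E[F]\ge\alpha F^*-\beta$, where $\beta$ is bounded by a polynomial in $m+d$. Thus, $\beta$ does not depend on $n$. If the files are replicated and the budgets and storage limits grow in proportion, $F^*$ grows linearly while $\beta$ stays fixed.

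Define

$$
\rho_0=1,\qquad \rho_h=1-e^{-\rho_{h-1}}. \tag{2}
$$

**Theorem 1.** *Fix $h\ge1$ and a rational $\epsilon\in(0,1)$. On hierarchies of depth $h$, a randomized polynomial time algorithm returns a feasible policy with*
$$\mathbb E[F]\ge(1-\epsilon)\rho_hF^*-131HL/\epsilon^3 .$$

**Theorem 2.** *Fix $h\ge1$. On arbitrary networks of depth $h$, a randomized polynomial time algorithm returns a feasible policy with*
$$\mathbb E[F]\ge \frac{F^*}{20(h+1)}-O(hL),$$
*where the implied constant is absolute.*

**Theorem 3.** *Fix $h\ge1$ and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. On hierarchies of depth $h$ with all $\lambda_i=1$ and all $w_{ki}=1$:*

*(a) no algorithm achieves a ratio larger than $\rho_h$;*

*(b) no algorithm achieves a ratio larger than $72/h$, even when $S_v=n$ for every cache.*

We use two elementary facts throughout. If independent events have probabilities that sum to $z$, at least one occurs with probability at least $1-e^{-z}$. Also,

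$$
\frac{z}{1+z}\le1-e^{-z}\le\frac{2z}{2+z},\qquad z\ge0. \tag{3}
$$

The next section expresses $F(k,i)$ in a form that applies to every network.

## III. Average Freshness Analysis for a General Network

Fix a user $k$ and a file $i$. Let the variables $X_a$ and $\tau$ be independent and exponential, with rates $c_{ai}$ and $\lambda_i$, respectively. We set $X_a=\infty$ when $c_{ai}=0$. Let $T$ be the distance from $s$ to $k$ when link $a$ has length $X_a$. Our first lemma is the binary freshness form of the representation in [8].

**Lemma 1.** $F(k,i)=\mathbb P[T\le\tau]=\mathbb E[e^{-\lambda_iT}]$.

**Proof.** Each change at the source makes all other copies outdated, so these changes are regeneration times. Until the next change, an outdated node becomes fresh at the total rate of its links from fresh nodes. By memorylessness, the set of nodes within distance $t$ of $s$ evolves as the same Markov chain. Hence, in a cycle of length $\tau$, the user is fresh for a time distributed as $(\tau-T)^+$. The renewal reward theorem gives
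$$F(k,i)=\lambda_i\mathbb E[(\tau-T)^+]=\mathbb E[e^{-\lambda_iT}]=\mathbb P[T\le\tau].\qquad\blacksquare$$

In particular, every simple path $P$ from $s$ to $k$ gives

$$
F(k,i)\ge\prod_{a\in P}\frac{c_{ai}}{c_{ai}+\lambda_i}. \tag{4}
$$

The right side is the formula of [1] for a chain.

Both of our algorithms first draw a random policy that meets the constraints only on average. We now show how to make such a policy feasible.

**Lemma 2.** *Suppose that the rate vectors $(c_{ai})_a$ are random and independent across files, and that the constraints in (1) hold in expectation. For rational $\epsilon\in(0,1)$, a randomized polynomial time procedure produces a feasible policy whose value $F'$ satisfies*
$$\mathbb E[F']\ge(1-\epsilon)\mathbb E[F]-128HL/\epsilon^3 .$$

**Proof.** The *load* of a file on a constraint is its contribution to the left side, divided by the right side. Put $\delta=\epsilon^3/(64H)$. Call a file *heavy* at $v$ if one of its loads at $v$ exceeds $\delta$. We apply three steps.

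1. If a file is heavy at $v$, set its rates into $v$ to zero.
2. Independently for each file, set all its rates to zero with probability $\epsilon/2$.
3. If a node still violates a constraint, set all rates into that node to zero.

The result is feasible, since the constraints of a node involve only its incoming links.

Fix $k$ and $i$, and draw $X_a$ and $\tau$ for the original rates. Let $\mathcal A$ be the event that $T\le\tau$ and that file $i$ is not heavy at the head of any link upstream of $k$. Condition on the rates of file $i$, on the $X_a$ and on $\tau$, and suppose that $\mathcal A$ holds. Choose a shortest simple path to $k$. Its nodes carry at most $2H$ constraints.

Consider one of these constraints after step 2. The total load of the other files is a sum of independent variables in $[0,\delta]$. Its mean is at most $1-\epsilon/2$, so its variance is at most $\delta$. File $i$ adds at most $\delta\le\epsilon/4$. By Chebyshev's inequality, the constraint is violated with probability at most $16\delta/\epsilon^2=\epsilon/(4H)$.

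Steps 2 and 3 together therefore leave the path untouched with probability at least $1-\epsilon$. The procedure does not use the $X_a$ or $\tau$, so Lemma 1 gives $\mathbb E[F'(k,i)]\ge(1-\epsilon)\mathbb P[\mathcal A]$.

By Markov's inequality, the expected number of heavy files at a node is at most $2/\delta$. Thus, heavy files cost user $k$ at most $2L_k/\delta$ in total. Summing over the users completes the proof. $\blacksquare$

We now construct the random policy for a hierarchy.

## IV. Freshness Maximization for a Cache Hierarchy

In this section, we prove Theorem 1. We regard the rate chosen for a link and the waiting time realized on it as a single random state. One branching argument then accounts for both sources of randomness.

For file $i$, we restrict the rates to $R_i=\{j\lambda_i/n:0\le j\le n^2\}$. We measure time in slots by setting

$$
D_a=\min\{\lceil n\lambda_iX_a\rceil,\;n^2+1\},\qquad B=\min\{\lfloor n\lambda_i\tau\rfloor,\;n^2\}.
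$$

A path is *on time* if $\sum D_a\le B$ along it. This implies $\sum X_a\le\tau$. Let $p(b)=\mathbb P[B=b]$, and let $p_i(\cdot\mid r)$ be the law of $D_a$ when the rate is $r$.

Each link $a$ is the end of a unique path $a_1,\dots,a_\ell=a$ from the source. Hence, the links form a tree, with a dummy root $a_0=\varnothing$. A *history* of $a$ is a tuple $\omega=(b;r_1,D_1;\dots;r_\ell,D_\ell)$ that lists $B$ and the rates and slotted waiting times on this path. A history of the root is a value of $b$.

We use two families of nonnegative variables. The variable $x_i(a;r_1,\dots,r_\ell)$ is the probability that file $i$ receives these rates on the path to $a$. The probability of a history is then

$$
P_i(a,\omega)=p(b)\,x_i(a;r_1,\dots,r_\ell)\prod_{j=1}^{\ell}p_i(D_j\mid r_j),
$$

which is linear in $x$. The variable $f_{ki}(a,\omega)$ is defined for the root and for the links upstream of $k$. It represents the probability that $a$ has history $\omega$ and that user $k$ is served through $a$. We maximize $\sum_{k,i}w_{ki}\sum_bf_{ki}(\varnothing,b)$ subject to

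$$
x_i(\varnothing)=1,\qquad \sum_{r_\ell}x_i(a_\ell;r_1,\dots,r_\ell)=x_i(a_{\ell-1};r_1,\dots,r_{\ell-1}), \tag{5}
$$

$$
\sum_i\sum_{a\text{ into }v}\sum_{r}r_\ell\,x_i(a;r)\le C_v,\qquad \sum_i\sum_{a\text{ into }v}\sum_{r:\,r_\ell>0}x_i(a;r)\le S_v, \tag{6}
$$

$$
f_{ki}(a,\omega)\le P_i(a,\omega), \tag{7}
$$

$$
f_{ki}(a,\omega)=\sum_{a',\omega'}f_{ki}(a',\omega')\quad\text{if $a$ does not enter }k, \tag{8}
$$

$$
f_{ki}(a,\omega)=0\quad\text{if $a$ enters $k$ and $\omega$ is not on time.} \tag{9}
$$

In (6), $r_\ell$ is the last entry of $r$, and the second inequality applies only to caches. In (8), $a'$ ranges over the children of $a$ that are upstream of $k$, and $\omega'$ ranges over the extensions of $\omega$. A link has at most $(n^2+1)^{2h+3}$ histories, so this linear program has polynomial size for fixed $h$.

We first show that its value is nearly an upper bound on $F^*$.

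**Lemma 3.** *The optimal value of (5)–(9) is at least $F^*-L-(h+2)d$.*

**Proof.** Take an optimal policy. Lower each rate $c$ to the largest $c'\in R_i$ with $c'\le c$, one link at a time. Feasibility is preserved. Only links upstream of $k$ affect $F(k,i)$, and we claim that each costs at most $1/n$.

If $c-c'\le\lambda_i/n$, write $X_a=\min\{X',X''\}$, with independent exponentials of rates $c'$ and $c-c'$. Replacing $X_a$ by $X'$ changes the event $T\le\tau$ only if $X''\le\tau$. This has probability at most $1/n$. Otherwise, $c'=n\lambda_i$. The new distance is then at most $T+X'$, where $X'$ is an independent exponential of rate $c'$. By Lemma 1, a fraction at least $n/(n+1)$ of the freshness remains. This proves the claim.

Under the new rates, a shortest path is on time whenever $T+H/(n\lambda_i)\le\tau\le n/\lambda_i$. This event has probability at least
$$e^{-H/n}F(k,i)-e^{-n}\ge F(k,i)-(h+2)/n.$$

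Let $x$ be the indicator of the new rates, and fix an order on the paths to $k$. Let $f_{ki}(a,\omega)$ be the probability that some path to $k$ is on time, the first such path contains $a$, and $a$ has history $\omega$. Here, every path contains the root. These values satisfy (5)–(9). Summing the losses over users and files gives the result. $\blacksquare$

Next, we round a solution of the program. Independently for each file, we visit the links from the source downward. Given the rates $r_1,\dots,r_{\ell-1}$ above link $a_\ell$, we use a new random draw to give it rate $r_\ell$ with probability
$$\frac{x_i(a_\ell;r_1,\dots,r_\ell)}{x_i(a_{\ell-1};r_1,\dots,r_{\ell-1})}.$$
By (5) and (6), the constraints in (1) hold in expectation.

**Lemma 4.** *The rounded policy satisfies $\mathbb E[F(k,i)]\ge\rho_h\sum_bf_{ki}(\varnothing,b)$ for all $k$ and $i$.*

**Proof.** Draw the rates, and then the waiting times and $B$. Link $a$ has history $\omega$ with probability $P_i(a,\omega)$. By (7), histories of probability zero have $f_{ki}=0$, so we ignore them.

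Put $u=f_{ki}(a,\omega)/P_i(a,\omega)\in[0,1]$. Let $g(a,\omega)$ be the conditional probability that some path to $k$ through $a$ is on time. If $a$ enters $k$, then $g\ge u$ by (9). We show by induction from the bottom that

$$
g(a,\omega)\ge\rho_{h-\ell}\,u\quad\text{if $a$ enters a cache of tier }\ell, \tag{10}
$$

where the root counts as tier $0$.

If $\ell=h$, the only child of $a$ upstream of $k$ is a link into $k$. Averaging over its history and using (8) gives $g\ge u$.

If $\ell<h$, the subtrees of the children of $a$ are independent given $\omega$. By induction and (8), their success probabilities sum to

$$
\sum_{a',\omega'}\frac{P_i(a',\omega')}{P_i(a,\omega)}\,g(a',\omega')\ \ge\ \rho_{h-\ell-1}\,u .
$$

Children that enter $k$ are covered here because $\rho_{h-\ell-1}\le1$. Therefore, by concavity in $u\in[0,1]$,

$$
g(a,\omega)\ge1-e^{-\rho_{h-\ell-1}u}\ge u\,(1-e^{-\rho_{h-\ell-1}})=\rho_{h-\ell}\,u .
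$$

This proves (10). We apply it at the root, average over $b$, and use Lemma 1. $\blacksquare$

**Proof of Theorem 1.** The coefficients in (7) may be irrational. We replace each by a rational lower bound within a factor $1-1/n$, which takes polynomially many bits. Every solution of the new program still satisfies (7). Scaling $f$ by $1-1/n$ shows that the optimal value falls by at most $d$.

We solve the new program, round it, and apply Lemma 2. By Lemmas 3 and 4, the expected value is at least
$$(1-\epsilon)\rho_hF^*-L-(h+3)d-128HL/\epsilon^3 .$$
Since $d\le L$ and $h+4\le3H$, the theorem follows. $\blacksquare$

The next section removes the tree structure.

## V. Freshness Maximization for an Arbitrary Network

In this section, we prove Theorem 2. A cache can now combine several slow links and benefit from whichever delivers first. We describe a policy by the random tree along which a new version spreads, and then imitate that tree with new rates.

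A direct imitation is too expensive. Reproducing a delay of $j$ slots needs a rate proportional to $1/j$, and summing over $j$ gives a harmonic series. We instead keep such a link with an extra probability $1/j$, and make $j$ independent attempts to continue below it. The cost then involves $\sum_j1/j^2$, while the loss depends only on the total delay of the route.

Put $M=H(n+1)$. A *route* $\sigma$ is a simple path from $s$ with at most $H$ links, together with a positive integer label on each link. We require that the sum $|\sigma|$ of the labels is at most $M$. Let $D(\sigma)$ be the last label, and let $\sigma^-$ be the route without its last link. The empty route has $|\varnothing|=0$ and $D(\varnothing)=1$. Let $\Pi_k$ be the set of routes ending at user $k$. We write $\pi\succeq\sigma$ if $\sigma$ is a prefix of $\pi$.

We consider the following linear program, which has polynomial size for fixed $h$:

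$$
\begin{aligned}
\max\quad&\sum_{k,i}w_{ki}\sum_{\pi\in\Pi_k}e^{-|\pi|/H}y_i(\pi)\\
\text{s.t.}\quad&y_i(\varnothing)=1,\qquad 0\le y_i(\sigma)\le y_i(\sigma^-),\\
&\sum_{\pi\in\Pi_k:\,\pi\succeq\sigma}y_i(\pi)\le y_i(\sigma)&&\text{for all }\sigma,k,i,\\
&\sum_i\sum_{\sigma\text{ ending at }v}\frac{H\lambda_i\,y_i(\sigma)}{D(\sigma)^2}\le\frac53C_v&&\text{for every cache or user }v,\\
&\sum_i\sum_{\sigma\text{ ending at }v}y_i(\sigma)\le S_v&&\text{for every cache }v.
\end{aligned}\tag{11}
$$

We first compare its value with $F^*$.

**Lemma 5.** *The optimal value of (11) is at least $(F^*-d)/e$.*

**Proof.** Take an optimal policy. For file $i$, label link $a$ by $\lceil H\lambda_iX_a\rceil$. Choose a shortest path tree from $s$ for these labels, and keep only its paths to users at distance at most $M$. Let $y_i(\sigma)$ be the probability that $\sigma$, with its labels, is a path from the root of this tree.

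The tree is closed under prefixes and has at most one route to each node. This gives the first two lines of constraints. A cache belongs to the tree only if it stores the file, which gives the last line.

The density of $X_a$ is at most $c_{ai}$, so link $a$ has label $j$ with probability at most $c_{ai}/(H\lambda_i)$. This also bounds the sum of $y_i(\sigma)$ over routes that end with link $a$ and label $j$. The third line follows from $\sum_j1/j^2<5/3$.

The labeled distance $A$ from $s$ to $k$ satisfies $A\le H\lambda_iT+H$. Hence, $e^{-\lambda_iT}\le e^{1-A/H}$. When $A>M$, the right side is at most $e^{-n}\le1/n$. By Lemma 1,
$$F(k,i)\le e\sum_{\pi\in\Pi_k}e^{-|\pi|/H}y_i(\pi)+\frac1n .$$
We multiply by $w_{ki}$ and sum over $k$ and $i$. $\blacksquare$

We round a solution of (11) independently for each file. With probability $7/10$, all rates of the file are zero. Otherwise, the file is *active*, and we generate copies of routes as follows.

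1. Start with one copy of the empty route.
2. Each copy of $\sigma$ runs $D(\sigma)$ rounds. In each round, independently for every one-link extension $\sigma'$, it creates a copy of $\sigma'$ with probability $y_i(\sigma')/\big(D(\sigma')y_i(\sigma)\big)$.
3. Each copy of a nonempty route $\sigma$ adds $2H\lambda_i/D(\sigma)$ to the rate of its last link.

A route has at most $M^H$ copies, so the procedure takes polynomial time. By induction, an active file has $y_i(\sigma)/D(\sigma)$ copies of $\sigma$ in expectation. The expected total rate into $v$ is therefore at most $\frac3{10}\cdot2\cdot\frac53C_v=C_v$. A cache stores a file only if some copy ends there, so the storage constraints also hold in expectation.

**Lemma 6.** *For all $k$ and $i$, the rounded policy satisfies*
$$\mathbb E[F(k,i)]\ge\frac3{10}\cdot\frac{e^{3/4}}{4H}\sum_{\pi\in\Pi_k}e^{-|\pi|/H}y_i(\pi).$$

**Proof.** Condition on the file being active, and drop the index $i$ from $y$. Fix $t\ge0$. Call $\pi\in\Pi_k$ *short* if $|\pi|\le t$, and let $f_t(\sigma)$ be the sum of $y(\pi)$ over short $\pi\succeq\sigma$.

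Consider a route with $f_t(\sigma)>0$. By (11), $u=f_t(\sigma)/y(\sigma)$ is at most $1$. Let $g(\sigma)$ be the probability that a given copy of $\sigma$, or one of its descendants, is a copy of a short route. We claim that

$$
g(\sigma)\ge\frac{D(\sigma)\,u}{t-|\sigma|+D(\sigma)}. \tag{12}
$$

If $\sigma\in\Pi_k$, then $\sigma$ is short and $g(\sigma)=1$, so (12) holds. Otherwise, $t>|\sigma|$ and $f_t(\sigma)=\sum_{\sigma'}f_t(\sigma')$, where the sum is over the one-link extensions with $f_t(\sigma')>0$. Each of these satisfies $t-|\sigma'|+D(\sigma')=t-|\sigma|$. By induction, the success probabilities of the corresponding independent trials in step 2 sum to

$$
z=D(\sigma)\sum_{\sigma'}\frac{y(\sigma')}{D(\sigma')y(\sigma)}\,g(\sigma')\ \ge\ \frac{D(\sigma)\,u}{t-|\sigma|}.
$$

By (3), $g(\sigma)\ge z/(1+z)$. Since $u\le1$, this proves (12).

Let $A'$ be the smallest $|\pi|$ among the routes in $\Pi_k$ that have a copy, with $A'=\infty$ if there is none. Applying (12) to the empty route gives $\mathbb P[A'\le t]\ge f_t(\varnothing)/(1+t)$.

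On a route that has a copy, a link with label $j$ has rate at least $2H\lambda_i/j$. Its factor in (4) is at least $(1+j/(2H))^{-1}\ge e^{-j/(2H)}$. Thus, $F(k,i)\ge e^{-A'/(2H)}$.

The inequality $x\le e^{x-1}$, with $x=(1+t)/(2H)$ and $H\ge2$, gives $1+t\le2He^{t/(2H)-3/4}$. Therefore,

$$
\begin{aligned}
\mathbb E\big[e^{-A'/(2H)}\big]&=\int_0^\infty\frac{e^{-t/(2H)}}{2H}\,\mathbb P[A'\le t]\,dt\\
&\ge\frac{e^{3/4}}{4H^2}\int_0^\infty e^{-t/H}f_t(\varnothing)\,dt
=\frac{e^{3/4}}{4H}\sum_{\pi\in\Pi_k}e^{-|\pi|/H}y(\pi).
\end{aligned}
$$

The file is active with probability $3/10$, which gives the result. $\blacksquare$

**Proof of Theorem 2.** We replace the factors $e^{-|\pi|/H}$ in (11) by rational lower bounds within $1/n$. This lowers the optimal value by at most $d$. We solve the program, round it, and apply Lemma 2 with $\epsilon=1/10$. By Lemmas 5 and 6, the coefficient of $F^*$ is

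$$
\frac9{10}\cdot\frac3{10}\cdot\frac{e^{-1/4}}{4H}>\frac1{20H}.
$$

The additive loss is $O(HL)$. $\blacksquare$

We next show that the constant in Theorem 1 and the order in Theorem 2 are the best possible.

## VI. Hardness of Freshness Maximization

In this section, we prove Theorem 3. We rely on two published results.

* **Gap coloring [14].** For some $\gamma>0$, it is NP-hard to distinguish 5-regular graphs that are 3-colorable (YES instances) from those in which every 3-coloring makes at least a fraction $\gamma$ of the edges monochromatic (NO instances).
* **Parallel repetition [16].** If a two-prover game has value at most $1-\gamma'<1$, its $r$-fold parallel repetition has value at most $\kappa^r$. Here, $\kappa<1$ depends only on $\gamma'$ and the sizes of the answer sets.

We begin with a gadget for one tier. Its proof adapts the constructions in [13], [14].

**Lemma 7.** *For every $\eta\in(0,1)$, there are an integer $Q$ and a polynomial time map from the graphs above to bipartite graphs between sites $V$ and clients $Y$ with the following properties. Put $\theta=Q/|V|$ and $\psi(z)=1-e^{-z}+\eta$.*

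*(i) Each site is adjacent to at most a fraction $\theta$ of the clients.*

*(ii) For a YES instance, $V$ splits into $Q$ classes such that every client has a neighbor in every class.*

*(iii) For a NO instance, every $Z\subseteq V$ is adjacent to at most a fraction $\psi(\theta|Z|)$ of the clients.*

**Proof.** Consider the following game on a graph with edge set $E$. We draw a uniform tuple $\mathbf e\in E^r$ and a uniform endpoint of each of its edges. The endpoints form a tuple $\mathbf x$. One prover sees $\mathbf e$ and gives distinct colors to the two ends of each edge, so it has $Q=6^r$ possible answers. The other sees $\mathbf x$ and answers in $\{1,2,3\}^r$. They win if their answers agree on $\mathbf x$. For a NO instance, the value is at most $1-\gamma/2$ when $r=1$, and hence at most $\kappa^r$ in general.

A site is a pair $(\mathbf e,\xi)$, where $\xi$ is an answer to $\mathbf e$. Thus, $\theta=|E|^{-r}$. A client is a tuple $(\mathbf x,\mathbf e_1,\dots,\mathbf e_q,\varphi)$, where each $\mathbf e_j$ is incident to $\mathbf x$ coordinatewise and $\varphi:\{1,2,3\}^r\to\{1,\dots,q\}$ is any function. This client is adjacent to the sites $(\mathbf e_j,\xi)$ with $\varphi(\xi|_{\mathbf x})=j$. For constant $q$ and $r$, the construction has polynomial size.

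By regularity, each pair $(\mathbf e_j,\mathbf x)$ of a uniform client is distributed as in the game. The tuples $\mathbf e_j$ are independent given $\mathbf x$. A fixed site is adjacent through a given $j$ with probability $\theta/q$, which proves (i).

For (ii), fix a proper coloring. Each of the $6^r$ ways of permuting the colors separately in the $r$ coordinates assigns one answer to every $\mathbf e$, and so defines a class of sites. These classes partition $V$. Within a class, the answers to $\mathbf e_1,\dots,\mathbf e_q$ have a common restriction $b$ to $\mathbf x$. The client is adjacent to the site of that class at $\mathbf e_{\varphi(b)}$.

For (iii), put $z=\theta|Z|$ and $z_0=\ln(1/\eta)$. If $z\ge z_0$, then $\psi(z)\ge1$, so we assume $z<z_0$. Let $Z_{\mathbf e}=\{\xi:(\mathbf e,\xi)\in Z\}$. Then $\mathbb E|Z_{\mathbf e_j}|=z$. Let $J_j$ be the set of restrictions to $\mathbf x$ of the answers in $Z_{\mathbf e_j}$. For a constant $K$, call a client *bad* if some $|Z_{\mathbf e_j}|>K$ or two of the sets $J_j$ intersect.

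The first event has probability at most $qz_0/K$. For the second, consider the following strategy. The first prover answers with a uniform element of $Z_{\mathbf e}$. The second draws its own tuple $\mathbf e'$ incident to $\mathbf x$, and answers with the restriction of a uniform element of $Z_{\mathbf e'}$. A prover with an empty list answers arbitrarily. Whenever both lists have size at most $K$ and their restrictions intersect, the provers win with probability at least $K^{-2}$. A union bound over pairs of indices now gives

$$
\mathbb P[\text{bad}]\le qz_0/K+q^2K^2\kappa^r .
$$

Being bad does not depend on $\varphi$. When the sets $J_j$ are disjoint, the probability over $\varphi$ of having no neighbor in $Z$ is $(1-1/q)^{\sum_j|J_j|}$. Since $|J_j|\le|Z_{\mathbf e_j}|$, Jensen's inequality shows that the fraction of clients with no neighbor in $Z$ is at least

$$
(1-1/q)^{qz}-qz_0/K-q^2K^2\kappa^r .
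$$

Choose $q$ so that the first term is at least $e^{-z}-\eta/3$ on $[0,z_0]$. Then choose $K$, and finally $r$, so that each remaining term is at most $\eta/3$. $\blacksquare$

We now stack $h$ copies of the gadget. The caches of tier $\ell$ are the tuples in $V^\ell$. Each is fed by its prefix of length $\ell-1$, and the empty tuple is the source. The users are the tuples in $Y^h$. User $(y_1,\dots,y_h)$ has a link from cache $(v_1,\dots,v_h)$ if $v_j$ is adjacent to $y_j$ for every $j$. We take $n$ to be a multiple of $Q^h$, and set $\lambda_i=w_{ki}=1$.

For a YES instance, we label the files evenly by strings of $h$ classes. Cache $(v_1,\dots,v_\ell)$ is *assigned* the $n/Q^\ell$ files whose label starts with the classes of $v_1,\dots,v_\ell$. By (ii), every user has, for every file, a path on which all caches are assigned that file.

For a NO instance, consider a node $v$ of tier $\ell$. A path from $v$ down to tier $h$ *matches* $(y_{\ell+1},\dots,y_h)$ if its last cache satisfies the adjacency conditions in these coordinates. Let $\ell<h$, and suppose that each child $v'$ of $v$ has a family of paths which together match a fraction $G(v')$ of the tuples $(y_{\ell+2},\dots,y_h)$. Extend all these paths up to $v$, and let $G(v)$ be the fraction of the tuples $(y_{\ell+1},\dots,y_h)$ that they match. Then

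$$
G(v)\le\min\{z,\psi(z)\},\qquad z=\theta\sum_{v'}G(v'). \tag{13}
$$

To see this, fix $(y_{\ell+2},\dots,y_h)$ and let $Z$ be the set of children with a matching path. Apply (i) and (iii) to $Z$, and then average, using the concavity of $\psi$.

We first apply (13) with storage limits.

**Lemma 8.** *Let $S_v=n/Q^\ell$ at tier $\ell$, and let the budgets allow rate $H/\eta$ for every file on every link. Then $F^*\ge(1-\eta)nd$ for a YES instance, and $F^*\le(\rho_h+h\eta)nd$ for a NO instance.*

**Proof.** For a YES instance, caches request their assigned files at rate $H/\eta$, and users request all files on all links at this rate. By (4), $F(k,i)\ge(1+\eta/H)^{-H}\ge1-\eta$.

For a NO instance, fix a feasible policy. Let $G_i(v)$ be the fraction of tuples matched by a path from $v$ whose caches all store file $i$. Put

$$
\Gamma_\ell=\frac{\theta^\ell}{n}\sum_i\sum_{v\in V^\ell}G_i(v).
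$$

A user can be fresh only if it has such a path from the source, so $F\le nd\,\Gamma_0$.

At tier $\ell$, there are at most $|V|^\ell n/Q^\ell=n/\theta^\ell$ pairs $(i,v)$ in which $v$ stores $i$, where the source stores every file. All other pairs have $G_i(v)=0$. In particular, $\Gamma_h\le1$.

For $\ell<h$, apply (13) to each storing pair, and add terms $\psi(0)\ge0$ until there are exactly $n/\theta^\ell$ terms. Since $\psi$ is concave and increasing, Jensen's inequality gives $\Gamma_\ell\le\psi(\Gamma_{\ell+1})$. The function $1-e^{-z}$ is 1-Lipschitz for $z\ge0$, so $\Gamma_0\le\rho_h+h\eta$. $\blacksquare$

Without storage limits, a cache can spread a small rate over all files. The next lemma shows that this cannot remove a loss of order $h$.

**Lemma 9.** *Let $\eta\le1/h^2$ and $S_v=n$. Let $C_v=hn/Q^\ell$ at tier $\ell$, and let each user's budget allow rate $10$ for every file on each of its links. Then $F^*\ge nd/3$ for a YES instance, and $F^*\le24nd/h$ for a NO instance.*

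**Proof.** For a YES instance, caches request their assigned files at rate $h$, and users use rate $10$ throughout. By (4), $F(k,i)\ge\frac{10}{11}(1+1/h)^{-h}>1/3$.

For a NO instance, fix a feasible policy and a file, and draw the $X_a$ and $\tau$. Mark a cache if its incoming link has $X_a\le2\tau/h$. The source is unmarked. Any path to a user with total length at most $\tau$ contains at least $\lceil h/2\rceil$ marked caches. Define

$$
W(v)=\mathbf 1\{v\text{ is marked}\}+\theta\sum_{v'}W(v'),
$$

where $v'$ ranges over the caches that are children of $v$. Let $G^{(j)}(v)$ be the fraction of tuples matched by a path from $v$ with at least $j$ marked caches, counting $v$ itself. We claim that

$$
G^{(j)}(v)\le3W(v)/j^2,\qquad1\le j\le h. \tag{14}
$$

This is immediate at tier $h$, and we proceed upward. If $v$ is unmarked, (14) follows from the bound $G(v)\le z$ in (13). If $v$ is marked and $j=1$, it follows from $W(v)\ge1$.

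If $v$ is marked and $j\ge2$, then (13) gives $G^{(j)}(v)\le\psi(z)$, where
$$z=\theta\sum_{v'}G^{(j-1)}(v')\le\frac{3(W(v)-1)}{(j-1)^2}.$$
By (3) and the Cauchy–Schwarz inequality,

$$
\psi(z)\le\frac{2z}{2+z}+\eta\le\Big(1-\frac1j\Big)^2z+\frac2{j^2}+\eta\le\frac{3W(v)}{j^2}.
$$

This proves (14). Hence, the fraction of users with $T\le\tau$ is at most $12W(s)/h^2$.

A cache with incoming link $a$ is marked with probability at most $c_{ai}\mathbb E[2\tau/h]=2c_{ai}/h$. Writing $W_i$ for the value of $W$ for file $i$, the budgets give

$$
\sum_i\mathbb E[W_i(s)]\le\sum_{\ell=1}^h\theta^\ell|V|^\ell\cdot\frac2h\cdot\frac{hn}{Q^\ell}=2hn .
$$

By Lemma 1, $F\le24nd/h$. $\blacksquare$

**Proof of Theorem 3.** Suppose that an algorithm achieves ratio $\alpha$ with additive loss $\beta$. If $\alpha>\rho_h$, use Lemma 8 with $\eta$ so small that $\alpha(1-\eta)>\rho_h+h\eta$. For part (b), where $\alpha>72/h$, use Lemma 9.

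In either case, there are constants $b_1$ and $b_0$ with $\alpha b_1>b_0$, such that $F^*\ge b_1nd$ for YES instances and $F^*\le b_0nd$ for NO instances. The network does not depend on $n$. We can therefore choose $n$ of polynomial size with $\beta\le(\alpha b_1-b_0)nd/2$. The values of $\mathbb E[F]/(nd)$ in the two cases are then separated by a positive constant.

By Lemma 1, this quantity is the probability of $T\le\tau$ when we run the algorithm, choose a uniform user and file, and draw the waiting times. Repeated simulation estimates it to any constant accuracy in polynomial time. This decides the gap coloring problem with bounded error, so $\mathrm{NP}\subseteq\mathrm{BPP}$. $\blacksquare$

## VII. Numerical Results

The table evaluates the threshold in (2). For comparison, it also shows the ratio that would result from losing a factor $1-1/e$ at every tier.

| $h$ | 1 | 2 | 3 | 4 | 5 | 6 |
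|---|---|---|---|---|---|---|
| $\rho_h$ | 0.632 | 0.469 | 0.374 | 0.312 | 0.268 | 0.235 |
| $(1-1/e)^h$ | 0.632 | 0.400 | 0.253 | 0.160 | 0.101 | 0.064 |

The architecture that motivates [1] has macro and small-cell base stations, so $h=2$. With overlapping cells and limited storage, its threshold is about $0.469$. In general, (3) shows that $1/\rho_h-1/\rho_{h-1}$ lies between $1/2$ and $1$. Hence,
$$\frac1{h+1}\le\rho_h\le\frac2{h+2}.$$
Thus, the best achievable ratio decays only as $1/h$, although freshness along a chain with fixed rates decays exponentially.

## VIII. Conclusion and Future Directions

We studied joint placement and Poisson rate allocation for many users in networks of fixed depth $h$, allowing an additive loss independent of the number of files. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the approximation threshold for hierarchies with storage limits is exactly $\rho_h$. For arbitrary networks it is of order $1/h$, with or without storage limits. In particular, no constant ratio holds for all depths.

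The exact constant remains open for arbitrary networks, and for hierarchies without storage limits. Our running times have exponents that grow with $h$, and our additive terms are large, so the guarantees are informative only for large collections of files. Faster or distributed algorithms, and purely multiplicative guarantees for a small number of files, are natural next questions.
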